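# CENSORED $l_1$ ESTIMATION IS NP-HARD ON LARGE CORRECTLY SPECIFIED SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Powell's censored $l_1$ estimator is a global minimizer over $\mathbb R^n$ of $F(x)=\sum_{i=1}^m|y_i-\max(0,x^Ta_i)|$. This paper shows that computing it is NP-hard, under randomized reductions, even when the data are an independent sample from a correctly specified model with normal errors. The distribution of the regressors is chosen adversarially, but it satisfies Powell's conditions for asymptotic normality. It does not depend on $m$, which may lie anywhere between a fixed power of $n$ and $2^{n^c}$. Global optimality on such samples has no general short certificate unless the polynomial hierarchy collapses.

The hardness holds for an error of $1/m$ in $F$. Given a starting point near the true parameter, this accuracy is sharp up to a factor polynomial in $n$ and $\log m$. If the regressors may put mass on the censoring boundary, it is NP-hard even to locate the estimator to within $m^{-1/2}$.

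**Key words.** censored $l_1$ approximation, censored LAD estimation, computational complexity, greatest convex minorant

**AMS subject classifications.** 62J05, 68Q17, 90C26

## 1. Introduction

The censored least absolute deviation estimator of Powell [12] minimizes

$$F(x)=\sum_{i=1}^m|y_i-\max(0,x^Ta_i)|,\qquad x\in\mathbb R^n. \tag{1.1}$$

Throughout this paper the data come from the model

$$y_i=\max(0,\tilde x^Ta_i+\varepsilon_i). \tag{1.2}$$

The $a_i$ are independent copies of a vector $a$ with Euclidean norm $\|a\|\le2$. The $\varepsilon_i$ are independent standard normal variables, independent of the $a_i$. The model is called *regular* if it satisfies the following two conditions.

- **(R1)** The least eigenvalue of $E[1\{\tilde x^Ta\ge1/2\}\,aa^T]$ is at least $n^{-2}$.
- **(R2)** $\Pr(|x^Ta|\le u)\le3u$ whenever $u>0$ and $\|x-\tilde x\|\le1/4$.

These are quantitative forms of Powell's conditions on the regressors. The first is used for consistency, and the second is added for asymptotic normality.

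Womersley [15] characterized the local minimizers of $F$ and gave a finite algorithm for finding one. His experiments suggested that nonglobal minimizers are a serious obstacle only when $m$ is comparable with $n$. He also remarked that he saw no means of checking global optimality. This leaves two questions. Does a large sample from the correct model make the estimator easy to compute? Can the answer then at least be verified?

Later work has produced better descent methods [5] and exact integer programming formulations [1], [16], without polynomial bounds. Fitting $\max(0,x^Ta)$ to arbitrary data is known to be hard [6], [8], and under a cryptographic assumption least squares fitting remains hard with normal regressors [4]. These results use responses that do not follow the model. Under (1.2) the expected objective is minimized at $\tilde x$, and the log-likelihood is concave after a change of variables [11], so estimation itself is easy.

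For smooth losses, Mei, Bai and Montanari [10] showed that a sample of polynomial size inherits the favourable shape of the expected objective. Wang, Díaz and Jiang [14] recently showed that this transfer can fail for nonsmooth losses. The failure proved here is computational, and applies to every algorithm.

The main result, Theorem 1, associates a regular model with any graph. For $n^{C_0}\le m\le2^{n^c}$, with probability at least $1-1/m$, every point at which $F$ is within $1/m$ of its minimum reveals a maximum cut. This happens although the expected objective is strongly convex on a fixed ball containing all such points. Over the class of regular models both questions therefore have negative answers, unless NP $=$ RP in the first case, or the polynomial hierarchy collapses in the second.

The reduction controls neither the errors nor the sampled regressors, and the graph cannot be encoded in a convex expectation. Instead it is encoded in the sampling fluctuations. An observation near the censoring boundary gives $F$ a kink, which is convex or concave with almost equal probability. These kinks cancel on average. After minimization over an auxiliary variable, however, nearby pairs of kinks leave a positive average cost. Adding many independent copies turns this cost into a prescribed periodic function of the remaining variables.

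Section 2 gives bounds for the gradient and locates the minimizers. Section 3 calculates the cost of the kinks in one dimension, and §4 gives the reduction. Section 5 shows that the accuracy $1/m$ is essentially sharp. Section 6 shows that without (R2) the hardness reaches the scale $m^{-1/2}$ of the statistical error.

All implied constants are absolute, $c$ denotes a positive constant, and $C_0$ is a sufficiently large constant. The standard normal density and distribution function are $\phi$ and $\Phi$. Also $u_+=\max(0,u)$ and $u_-=(-u)_+$.

## 2. Differential properties

Let $\psi_i(x)=\operatorname{sign}(x^Ta_i-y_i)$ if $x^Ta_i>0$, and $\psi_i(x)=0$ otherwise. Define

$$D(x)=\sum_{i=1}^m\psi_i(x)a_i,\qquad \bar D(x)=\frac{E\,D(x)}m,\qquad \mathcal E(x)=\frac{E[F(x)-F(\tilde x)]}m .$$

Then $D=\nabla F$ outside finitely many hyperplanes. Given $a_i=a$, put $\mu=\tilde x^Ta$ and $u=x^Ta$. For $u>0$ the conditional mean of $\psi_i(x)$ is $2\Phi(u-\mu)-1$. Hence $\mathcal E(x)$ is the mean of

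$$\int_{\mu_+}^{u_+}(2\Phi(v-\mu)-1)\,dv\ \ge0. \tag{2.1}$$

We use the relative deviation inequality of Vapnik and Chervonenkis [3, §5]. For a class of sets of VC dimension $V\ge1$, with probability at least $1-m^{-2}$, the number of observations in every set $S$ of the class is

$$m\Pr(S)+O\big(\sqrt{m\Pr(S)V\log m}+V\log m\big). \tag{2.2}$$

**LEMMA 1.** *Let $m\ge n^2$ and $\pi(x,x')=\Pr(\psi_1(x)\ne\psi_1(x'))$. With probability at least $1-m^{-2}$, for all $x,x'$,*

$$\|D(x)-D(x')-m\bar D(x)+m\bar D(x')\|=O\big(\sqrt{m\,\pi(x,x')\,n\log m}+n\log m\big), \tag{2.3}$$

$$|F(x)-F(\tilde x)-m\mathcal E(x)|=O\big(\sqrt{mn\log m}\;\|x-\tilde x\|\big). \tag{2.4}$$

*Proof.* Consider the sets $\{\psi(x)-\psi(x')=j,\ v^Ta>s\}$, where $j\ne0$ and $\|v\|=1$. They are Boolean combinations of a bounded number of halfspaces in $(a,y)$, so their VC dimension is $O(n)$. Apply (2.2), integrate over $0\le s\le2$, and subtract the result for $-v$ from that for $v$. This gives (2.3). Taking $x'=0$ and integrating from $\tilde x$ to $x$ gives (2.4). □

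In both constructions below the coordinates are numbered from $0$, and $\tilde x$ is the unit vector $e_0$. The distribution of $a$ is a mixture, whose components are called *types*.

**LEMMA 2.** *Suppose that the types include $a=-e_0$ and $a=e_0+w\xi e_j$ for every $j\ge1$, each with probability at least $1/(2n)$. Suppose that $1/n\le w\le1$, and that $\xi$ is symmetric with $\Pr(\xi\ge1/2)\ge1/4$. Let $m\ge n^{C_0}$ and $r=m^{-2/5}$. Then with probability at least $1-m^{-2}$,*

$$F(x)\ge F(\tilde x)+1+\|x-\tilde x\|\qquad\text{whenever }\|x-\tilde x\|\ge r.$$

*Proof.* Put $h=x-\tilde x$ and $z=w\|h\|_\infty$. For some $j$ one has $|h_0+w\xi h_j|\ge z/2$ with probability at least $1/4$. By (2.1), $\mathcal E(x)\ge cn^{-1}\min(z^2,1)$.

Now let $z\ge16$. If $x_0\le-z/4$, the type $-e_0$ has $u\ge z/4$. Otherwise some type $e_0+w\xi e_j$ has $u\ge z/4$ with probability at least $1/4$. In either case $\mathcal E(x)\ge cz/n$.

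Thus $\mathcal E(x)\ge cn^{-4}\min(\|h\|,\|h\|^2)$ for all $x$, and (2.4) gives the result. □

## 3. A one-dimensional problem

Let $g$ be a continuous piecewise quadratic function of one variable. Let $\hat g$ be its greatest convex minorant, and put $\rho=g'-\hat g'$. A *gap* is a component of the set $\{g>\hat g\}$. On a gap $(t,t')$ the slope $\hat g'$ is the mean of $g'$, and

$$g'(t+)\ge\hat g'\ge g'(t'-). \tag{3.1}$$

Outside the gaps $\rho=0$ wherever $g$ is differentiable. Two further properties will be used.

**(a)** The value $\rho(t)$ is unchanged if the minorant is calculated on a smaller interval around $t$, provided that this interval contains the gap of $t$, if there is one.

**(b)** Changing $g'$ by at most $\eta$ changes $\hat g'$ by at most $\eta$. This follows from the max–min formula [13]

$$\hat g'(t)=\sup_{u<t}\inf_{v>t}\frac{g(v)-g(u)}{v-u}.$$

Fix $0<\kappa\le1/100$, $P\ge1/\kappa$ and $\eta\le1$, and consider

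$$g_d(t)=V_0(t)+V_1(t)+V_2(t+d),\qquad G_d(\theta)=\min_t\,[g_d(t)-\theta t].$$

Here $V_0$ is convex and piecewise quadratic, while $V_1$ and $V_2$ are piecewise linear. All three are continuous and have finitely many pieces. Assume that

$$|V_0'(t')-V_0'(t)-(t'-t)|\le\eta\qquad\text{for }|t'-t|\le2P, \tag{3.2}$$

$$\sum_{b\in I}|V_j'(b+)-V_j'(b-)|\le3\kappa P\qquad\text{for }j=1,2\text{ and every interval }I\text{ of length }P. \tag{3.3}$$

These imply

$$|g_d'(t')-g_d'(t)-(t'-t)|\le7\kappa(|t'-t|+P). \tag{3.4}$$

By (3.1), the gaps of $g_d$ have length at most $P/10$. The corresponding function $\rho_d$ therefore satisfies $|\rho_d|\le P$.

A *triple* consists of numbers $d_-$, $d_0=d_-+\lambda P$ and $d_+=d_-+P$, where $0\le\lambda\le1$. For a function $f$ of $d$ write

$$\Delta f=(1-\lambda)f(d_-)+\lambda f(d_+)-f(d_0).$$

This operator removes affine functions. The next lemma evaluates $\Delta G_d(\theta)$ on average over $\theta$. The calculation is a form of the classical energy balance for the Hopf–Lax formula.

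**LEMMA 3.** *Assume (3.2) and (3.3), and fix a triple. Then $\Delta G_d(\theta)=O(P^2)$ for all $\theta$.*

*Let $\theta_1-\theta_0=L\ge P/\kappa$, and let $\alpha$ and $\beta$ attain $G_{d_-}(\theta_0)$ and $G_{d_-}(\theta_1)$. Then $\beta-\alpha=L(1+O(\kappa))$, and*

$$\int_{\theta_0}^{\theta_1}\Delta G_d(\theta)\,d\theta=\frac12\,\Delta\!\int_\alpha^\beta\rho_d(t)^2dt+\sum_{\alpha+d_+<b_j<\beta+d_-}s_jc_j+O(P^3). \tag{3.5}$$

*Here $s_j$ is the jump of $V_2'$ at its kink $b_j$, and $c_j=\Delta[(V_0+V_1)(b_j-d)]=O(P^2)$.*

*Proof.* At a minimizer $t$ one has $g_d'(t-)\le\theta\le g_d'(t+)$. By (3.3) and (3.4), the minimizers for a fixed $\theta$ and $d\in[d_-,d_+]$ lie within $O(P)$ of each other. Moreover $g_d'-\theta=O(P)$ within distance $O(P)$ of them.

If $t$ is one of these minimizers, it follows that $G_d(\theta)=g_d(t)-\theta t+O(P^2)$. Since $\Delta V_2(t+d)=O(P^2)$, the first assertion holds. The estimates for $\beta-\alpha$ and $c_j$ follow from (3.2)–(3.4).

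Along the graph of the subdifferential of $\hat g_d$ one has $d\hat g_d=\theta\,dt$ and $G_d=\hat g_d-\theta t$. Hence

$$d(\theta\hat g_d-t\theta^2/2)=G_d\,d\theta+\tfrac12\theta^2dt.$$

Let $t_0$ and $t_1$ attain $G_d(\theta_0)$ and $G_d(\theta_1)$. Neither lies in a gap, and $\rho_d\hat g_d'$ has integral zero over every gap. Integration therefore gives

$$\int_{\theta_0}^{\theta_1}G_d\,d\theta=\Psi_d(t_1,\theta_1)-\Psi_d(t_0,\theta_0)+\frac12\int_{t_0}^{t_1}\rho_d^2,$$

where

$$\Psi_d(t,\theta)=\theta g_d(t)-\frac{t\theta^2}2-\frac12\int_0^t(g_d')^2 .$$

As $\partial\Psi_d/\partial t=-\frac12(g_d'-\theta)^2$, replacing $t_0,t_1$ by $\alpha,\beta$ causes an error of $O(P^3)$.

It remains to evaluate $\Delta\Omega$, where $\Omega(d)=\Psi_d(\beta,\theta_1)-\Psi_d(\alpha,\theta_0)$. Put $K=V_0+V_1$. For almost every $d$,

$$\Omega'(d)=\big[\theta_1V_2'-\tfrac12(V_2')^2\big](\beta+d)-\big[\theta_0V_2'-\tfrac12(V_2')^2\big](\alpha+d)-\sum_{\alpha<b_j-d<\beta}s_jK'(b_j-d).$$

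The kinks listed in (3.5) occur in the last sum for all $d\in[d_-,d_+]$. They contribute exactly $\sum s_jc_j$ to $\Delta\Omega$.

Next combine the first bracket with the kinks satisfying $\beta+d_-\le b_j<\beta+d$. If $v$ is the left derivative of $V_2$ at $\beta+d_-$, their total is

$$\text{constant}+\sum s_j\big(\theta_1-v-K'(b_j-d)\big)-\tfrac12\Big(\sum s_j\Big)^2=\text{constant}+O(P^2).$$

The second bracket and the kinks with $\alpha+d<b_j\le\alpha+d_+$ are treated in the same way. After integration in $d$, these terms contribute $O(P^3)$ to $\Delta\Omega$. □

For random kinks the sum in (3.5) has mean zero. The important property of the other term is that its mean is not linear in the density of kinks.

**LEMMA 4.** *Let $g''=1+\sum_js_j\delta_{b_j}$, where the $b_j$ form a Poisson process of intensity at most $2\kappa$ and the $s_j$ are independent fair signs. Put $X(t)=\min(\rho(t)^2,4P^2)$, with $\rho(t)$ calculated on $[t-P,t+P]$. Then $EX(t)=O(\kappa)$. If the intensity has the constant value $\lambda$ on $[t-5,t+5]$, then*

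$$EX(t)=\frac\lambda{24}+B\lambda^2+O(\kappa^3), \tag{3.6}$$

*where $B\ge1/48$ is an absolute constant.*

*Proof.* Let $Y$ be the largest integer $j\ge0$ for which $[t-j,t+j]$ contains at least $j$ points. Then

$$\Pr(Y=j)\le(4\kappa j)^j/j!\le(4e\kappa)^j.$$

By (3.1), a gap containing $j$ points has length at most $j$. So the gap of $t$ has length at most $Y$, and $|\rho(t)|\le2Y$. This proves $EX(t)=O(\kappa)$.

The cases in which $Y\ge3$, or $[t-5,t+5]$ contains three or more points, contribute $O(\kappa^3)$. In the other cases, (a) allows all points outside $[t-5,t+5]$ to be removed.

Let $r_1(b)$ and $r_2(b,b')$ be the values of $\rho(t)^2$ for one and two kinks on the whole line, averaged over their signs. Expanding the Poisson probabilities gives

$$EX(t)=\lambda\int r_1(b)\,db+\frac{\lambda^2}2\iint\big[r_2(b,b')-r_1(b)-r_1(b')\big]\,db\,db'+O(\kappa^3).$$

By (a), both integrands vanish unless all the points are within distance $3$ of $t$. The integrals may thus be taken over the whole line. By translation invariance, one integration over a kink position can then be replaced by integration over $t$.

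A single convex kink has $\int\rho^2=0$. A single concave kink has a gap of length one, with $\int\rho^2=1/12$. This gives the first term of (3.6). For two kinks at signed distance $z$ there are three cases.

- Two convex kinks contribute nothing.
- Two concave kinks have separate gaps when $|z|\ge1$. For $|z|<1$ they share a gap of length two, with
$$\int\rho^2=\tfrac23\big[(|z|/2)^3+(1-|z|/2)^3\big].$$
The excess over $1/6$ has integral $1/3$ with respect to $z$.
- Kinks of opposite signs give $\int\rho^2=1/12$ when $|z|\ge1/2$, and a nonnegative value otherwise. The integrated excess is at least $-1/12$.

Averaging over the four pairs of signs gives $2B\ge\frac14(\frac13-\frac2{12})=\frac1{24}$. □

## 4. Characterization of minimizers

Take a graph with $N$ vertices and at least one edge, and orient its edges arbitrarily. By adding isolated vertices, $N$ may be assumed large. Put

$$\kappa=N^{-3},\qquad w=N^{-40},\qquad M=N^{80},\qquad \gamma=\tfrac23\phi(0)w^2.$$

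The vector $x$ consists of $x_0$ and $N$ blocks, numbered $k=1,\dots,N$. Each block has a coordinate $q_v$ for every vertex $v$, and coordinates $t_{e,l}$, $l=1,\dots,M$, for every edge $e=uv$. Thus $N^{81}\le n\le N^{83}$. The true parameter is $\tilde x=e_0$.

The types are given in Table 1. The probability of a type is $p$ times its weight, where the normalizing constant satisfies $1/(2n)\le p\le1/n$.

**TABLE 1.** *Types of regressor.*

| Type | One for each | $x^Ta$ | Weight |
|---|---|---|---|
| negative | model | $-x_0$ | $1$ |
| interior | coordinate $j\ge1$ | $x_0+w\xi x_j$ | $1$ |
| first boundary | $t_{e,l}$ | $\operatorname{sign}(\zeta)(t_{e,l}-\zeta x_0)$ | $\kappa\gamma$ |
| second boundary | $t_{e,l}$ | $\operatorname{sign}(\zeta)(t_{e,l}+q_u-q_v-\zeta x_0)$ | $\kappa\gamma$ |

Here $\xi$ is uniform on $[-1,1]$. In block $k$, the variable $\zeta$ is uniform on

$$\{\zeta\in[-1,1]:\ \zeta/\omega_k\text{ has fractional part less than }1/2\},$$

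where $\omega_k$ is the least power of two that is at least $N^6/(2^kp\gamma)$. Reflection in the origin exchanges this set with its complement, up to finitely many points. So the set has measure one.

Given $m$ with $n^{C_0}\le m\le2^N$, only the block with $2^k\le m<2^{k+1}$ will be used. Put

$$H=mp\gamma,\qquad P=H\omega_k\in[N^6,4N^6],\qquad r=m^{-2/5},\qquad R=Hr,$$

and

$$\delta(d)=\frac{2\operatorname{dist}(d,P\mathbb Z)}P .$$

Fix $x_0$ with $|x_0-1|\le r$. Change variables to $Q_v=Hq_v/x_0$ and $T=Ht_{e,l}/x_0$, and multiply $F$ by $H/x_0$.

In these units let $A_v(Q_v)$ be the sum of the interior terms for $q_v$. The terms involving $t_{e,l}$ depend only on $T$ and $d=Q_u-Q_v$. Let $\Gamma_{e,l}(d)$ be the minimum of their sum over $|T|\le15R$.

**LEMMA 5.** *With probability at least $1-m^{-2}$ the following holds. For all $|x_0-1|\le r$, all triples in $[-5R,5R]$, all vertices $v$ and all edges $e$,*

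$$\Delta A_v=O(P^2),\qquad \frac1M\sum_{l=1}^M\Delta\Gamma_{e,l}=-\frac B2\kappa^2\,\Delta\delta+O(\kappa^3). \tag{4.1}$$

*Proof.* Call an event *very likely* if it fails with probability at most $e^{-cN^2}$. Since $m\le2^N$, an intersection of $m^{O(1)}$ such events is very likely.

It is enough to show that (4.1) is very likely when the sample size is Poisson with mean $m$, because that size equals $m$ with probability at least $1/(3\sqrt m)$. Observations in disjoint classes then form independent Poisson processes, and very likely there are at most $2m$ in all.

The expressions in (4.1) are then Lipschitz in $x_0$ and the triple, with constant $m^{O(1)}$. By using a grid we may therefore fix $x_0$ and the triple.

Put $L=N^{50}$ and $\eta=N^{-15}$. Steps 1–4 concern a single coordinate $t_{e,l}$.

*Step 1. Interior terms.* On $|T|\le20R$, the interior observations with $|\varepsilon_i|>1/2$ contribute $-\theta T$ plus a constant, where

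$$\theta=w\sum\operatorname{sign}(\varepsilon_i)\xi_i .$$

Very likely their number lies between $mp/4$ and $2m$. Given such a number, $\theta$ is independent of all the other observations. It has a unimodal density bounded by $O(1/(w\sqrt{mp}))$.

Let $V_0(T)$ be the sum of the remaining interior terms. It is convex, and each kink raises its slope by $2w|\xi_i|$. An observation has its kink where $\varepsilon_i=x_0-1+w\xi_ix_0T/H$. The mean increase of $V_0'$ over an interval of length $\ell$ is therefore

$$2mp\,w^2E\xi^2\,\phi(0)\,\frac\ell H\,(1+O(r))=\ell\,(1+O(r)).$$

For $\ell\le3P$ its variance is $O(wP)$. Bernstein's inequality bounds the probability of a deviation $\eta/4$ by $2\exp(-c\eta^2/(wP))$. A grid of mesh $\eta/10$ and monotonicity show that (3.2) is very likely.

The same argument for $q_v$ proves the first part of (4.1). Also $R^2/m\ge N^2$, so Hoeffding's inequality shows that very likely $|V_0'(0)|\le R$ and $|\theta|\le R$.

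*Step 2. Boundary terms.* Let $V_1(T)$ and $V_2(T+d)$ be the sums of the two kinds of boundary term, with arguments in $[-20R,20R]$. Both functions have derivative zero at $0$. Terms with $|\zeta_i|>20r$ are constant.

Call an observation with $|\zeta_i|\le20r$ *exceptional* if $0<\varepsilon_i\le50r$. Every other observation with $|\zeta_i|\le 20r$ has $y_i=0$ or $y_i>30r$. Its term has just one kink in the range. This kink is at $b_i=H\zeta_i$, and its jump is $s_i=-\operatorname{sign}(\varepsilon_i)$.

For either boundary type, the points $b_i$ of all the observations, including the exceptional ones, form a Poisson process. Its intensity is $\kappa\chi(b)$, where $\chi$ is the indicator of $[0,P/2)+P\mathbb Z$. The marks $s_i=-\operatorname{sign}(\varepsilon_i)$ are independent fair signs. Call this the *ideal process*.

An exceptional term has at most two kinks, with total absolute jump at most three. The expected number of exceptional terms with a kink in a given interval of length $10L$ is $O(Lr)\le1$. Very likely every such interval is affected by at most $N^2$ of them.

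Very likely, too, every interval of length $P$ contains at most $2\kappa P$ ideal points of each type. Since $\kappa P\ge N^3$, condition (3.3) follows.

Extend $V_0$ outside the range with second derivative one, and extend $V_1,V_2$ linearly. Lemma 3 now applies.

For $|d|\le5R$ one has $|g_d'(0)|\le2R$. By (3.4), if $|\theta|\le2R$ then all minimizers of $g_d(T)-\theta T$ satisfy $|T|\le7R$. For such $\theta$, the functions $\Gamma_{e,l}(d)$ and $G_d(\theta)$ differ by a constant.

*Step 3. Averages over intervals.* Fix one of the three values of $d$. Superpose the first ideal process and the second shifted by $-d$, and let $X_d(t)$ be the resulting variable of Lemma 4.

The intensity is $\kappa\chi(t)+\kappa\chi(t+d)$. Over a period it has mean $\kappa$ and mean square $\kappa^2(2-\delta(d))$. It has at most four discontinuities per period, and $\kappa/P\le\kappa^3$. By Lemma 4, the mean of $EX_d$ over a period is

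$$c_\kappa-B\kappa^2\delta(d)+O(\kappa^3),$$

where $c_\kappa$ does not depend on $d$.

Let $J\subset[-10R,10R]$ be an interval of length at most $2L$, and divide it into pieces of length $2P$. The integrals of $X_d$ over alternate pieces are independent and bounded by $8P^3$. By Hoeffding's inequality, $\int_JX_d$ differs from its mean by more than $\kappa^3L$ with probability at most

$$4\exp(-c\kappa^6L/P^5)\le e^{-c'N^2}.$$

Properties (a) and (b) give $\rho_d^2=X_d+O(P\eta)$, except within distance $P$ of an exceptional kink. Here $P\eta=O(\kappa^3)$, and the exceptional kinks change the integral by $O(N^2P^3)$. Thus very likely

$$\int_J\rho_d^2=|J|\big(c_\kappa-B\kappa^2\delta(d)\big)+O(\kappa^3L). \tag{4.2}$$

Next condition on $V_0$, $V_1$ and the positions of the second ideal process. The numbers $c_j=O(P^2)$ are then fixed, and the signs are still independent. Hoeffding's inequality, with a correction of $O(N^2P^2)$ for exceptional terms, shows that very likely

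$$\sum_{b_j\in J'}s_jc_j=O(\kappa^3L) \tag{4.3}$$

for an interval $J'\subset[-15R,15R]$ of length at most $2L$.

Rounding the endpoints to integers changes either expression by $O(P^3)$. So very likely (4.2) and (4.3) hold simultaneously for all such intervals.

*Step 4. Averaging over $\theta$.* Substitution in (3.5) gives, for every $|\theta_0|\le R$,

$$\frac1L\int_{\theta_0}^{\theta_0+L}\Delta G_d(\theta)\,d\theta=-\frac B2\kappa^2\Delta\delta+O(\kappa^3). \tag{4.4}$$

By Step 1, adding an independent uniform variable on $[0,L]$ to $\theta$ changes its distribution by $O(L/(w\sqrt{mp}))$ in total variation. This is at most $\kappa^3/P^2$, while $\Delta G_d=O(P^2)$. Hence the conditional mean of $\Delta G_d(\theta)$ also equals the right side of (4.4).

*Step 5. Summing over $l$.* Condition on the functions $V_0,V_1,V_2$ and on the number of terms in $\theta$, for every $l$. The $M$ variables $\Delta G_d(\theta)$ are independent and are $O(P^2)$. Their average differs from its mean by more than $\kappa^3$ with probability at most $2\exp(-cM\kappa^6/P^4)$. This proves (4.1). □

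**THEOREM 1.** *For large $N$ the model of Table 1 is regular, and $\mathcal E$ is strongly convex on $\|x-\tilde x\|\le1/4$. Let $n^{C_0}\le m\le2^N$. With probability at least $1-1/m$, a maximum cut of the graph can be calculated in polynomial time from any $x$ satisfying*

$$F(x)\le\min F+1/m. \tag{4.5}$$

*Proof.* Every regressor has norm at most two. The matrix in (R1) is diagonal, and its least entry is $pw^2/3\ge n^{-2}$.

On the given ball, the negative and interior types have $|x^Ta|>1/2$. For a boundary type, $\Pr(|x^Ta|\le u)\le2u/x_0\le3u$. This proves (R2).

The function (2.1) is convex in $u$ when $\mu\le0$. The only types with $\mu>0$ are the interior types, for which its second derivative is at least $1/2$ on the ball. Together with (R1) this proves strong convexity.

Now assume the conclusions of Lemmas 2 and 5, and let $x$ satisfy (4.5). Then $\|x-\tilde x\|<r$. Keep $x_0$ and all the unused blocks fixed.

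Choose a maximum cut, of size $k^*$. Put $o_v=0$ on one side and $o_v=P/2$ on the other. With a single variable $z$ uniform on $[0,1)$, define

$$Q_v'=o_v+P\left\lfloor\frac{Q_v-o_v}P+z\right\rfloor .$$

Then $Q_v'$ has mean $Q_v$, and is supported on two points at distance $P$. Likewise $d_e'=Q_u'-Q_v'$ has mean $d_e=Q_u-Q_v$, and is supported on two points at distance $P$. These points define triples in $[-5R,5R]$. Moreover $\delta(d_e')$ is one if $e$ is cut, and zero otherwise.

Replace $Q$ by $Q'$, and choose each $T$ to attain $\Gamma_{e,l}(d_e')$. By (4.5), the scaled objective falls by at most $H/(mx_0)\le1$. Taking the mean over $z$ and using (4.1) gives

$$-1\le\sum_v\Delta A_v+\sum_{e,l}\Delta\Gamma_{e,l}=O(NP^2)-\frac B2M\kappa^2\Big(k^*-\sum_e\delta(d_e)\Big)+O(N^2M\kappa^3).$$

Therefore $\sum_e\delta(d_e)\ge k^*-O(1/N)>k^*-1$.

Place vertex $v$ at the point $Q_v/P=q_v/(x_0\omega_k)$ of the circle $\mathbb R/\mathbb Z$. As in the rounding of Goemans and Williamson [9], a random half circle separates the ends of $e$ with probability $\delta(d_e)$. Some half circle thus cuts more than $k^*-1$ edges, and so gives a maximum cut. There are only $O(N)$ such cuts to examine. □

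The conclusion survives rounding the data to multiples of $m^{-4}$, which changes $F(x)$ by at most $m^{-2}(1+\|x-\tilde x\|)$. By Lemma 2, any point within $1/(2m)$ of the minimum of the rounded function satisfies (4.5). Rounded samples can be generated in polynomial time, with negligible error in distribution. The next result refers to such samples.

**COROLLARY.** *Fix any polynomial sample size $m=m(n)\ge n^{C_0}$.*

(i) *Suppose that a randomized polynomial time algorithm minimizes $F$ to within $1/(2m)$, with probability at least $1/2$ under every regular model. Then NP $=$ RP.*

(ii) *Suppose that a polynomial time verifier accepts a data set, a point and a certificate only if the point is a global minimizer. Suppose also that under every regular model, with probability at least $1/2$, some point and certificate of polynomial length are accepted. Then coNP $\subseteq$ AM, and the polynomial hierarchy collapses.*

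*Proof.* Deciding whether a graph has a cut of size at least $k$ is NP-complete [7]. For (i), generate a sample, run the algorithm and extract a cut. It is a maximum cut with probability at least $1/3$.

For (ii), draw the sample with public coins, and ask a prover for a point and a certificate. Accept if the certificate is valid and the extracted cut has fewer than $k$ edges. If no cut has $k$ edges, the prover can succeed with probability at least $1/3$. Otherwise the probability is at most $2/m$. Hence coNP $\subseteq$ AM, which collapses the hierarchy [2]. □

Both statements remain true if the algorithm or verifier is told $\tilde x$ and the distribution of $a$.

## 5. A gradient algorithm

The following result shows that the tolerance in (4.5) cannot be raised by more than a factor polynomial in $n$ and $\log m$. Its proof is a standard use of (2.3).

**THEOREM 2.** *Take any regular model and $m\ge n^{C_0}$. Put $s=n^{-2}/100$, and let $\hat x$ minimize $F$ on the ball $\|x-\tilde x\|\le s$. With probability at least $1-m^{-2}$, every local minimizer of $F$ inside this ball is within $O(n^5\log m/m)$ of $\hat x$. Moreover, from any point within $s/4$ of $\tilde x$, the iteration*

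$$x_{\rm new}=x-sD(x)/m$$

*reaches in $O(n^4\log m)$ steps a point with*

$$\|x-\hat x\|=O(n^5\log m/m),\qquad F(x)-F(\hat x)=O(n^{10}\log^2m/m).$$

*Proof.* Put $\nu=n^{-2}$, and let $x,x'$ lie in the ball. By (R2), the probability that exactly one of $u=x^Ta$ and $u'=x'^Ta$ is positive is at most $6\|x-x'\|$. Since the errors have a bounded density, it follows that $\pi(x,x')=O(\|x-x'\|)$.

The conditional mean of $\psi$ has absolute value at most $2s$ on the ball. For $u>0$ its derivative with respect to $u$ lies between $1/2$ and $1$. Hence $\bar D$ has Lipschitz constant at most $5$, and (R1) gives

$$(\bar D(x)-\bar D(x'))^T(x-x')\ge(\nu/2-24s)\|x-x'\|^2\ge\frac\nu4\|x-x'\|^2. \tag{5.1}$$

By (5.1) and (2.4), $\|\hat x-\tilde x\|\le s/4$. So $\hat x$ is a local minimizer, and zero is a convex combination of gradients at points arbitrarily near it. Using these points as $x'$ in (2.3) gives

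$$\|D(x)/m-\bar D(x)+\bar D(\hat x)\|\le\frac\nu{16}\|x-\hat x\|+O\Big(\frac{n\log m}{\nu m}\Big). \tag{5.2}$$

The same argument at a second local minimizer, together with (5.1), proves the first assertion. The bounds also give

$$\|x_{\rm new}-\hat x\|\le\Big(1-\frac{s\nu}{16}\Big)\|x-\hat x\|+O\Big(\frac{sn\log m}{\nu m}\Big).$$

The iterates therefore stay in the ball and reach the stated distance. Integrating (5.2) from $\hat x$ to $x$ gives the bound for $F$. □

For the models of Theorem 1, Lemma 2 shows that $\hat x$ is a global minimizer, and $e_0$ is an admissible starting point. Under (R1) and (R2) the difficulty is thus confined to a scale far below the statistical error.

## 6. Discrete regressors

Condition (R2) fails if a value of $a$ with positive probability lies on the censoring boundary. The estimator is still consistent, but the conclusion of Theorem 2 is lost.

We use monotone one-in-three satisfiability, which is NP-complete [7]. The data are $N$ variables and a set of triples of variables, called clauses. The problem is to assign zeros and ones so that every clause contains exactly one 1.

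**THEOREM 3.** *From an instance with $N$ variables, $N$ large, one can construct in polynomial time a model (1.2) that satisfies (R1) and in which $a$ takes finitely many values, with the following property. If the instance is satisfiable and $m\ge n^{C_0}$, then with probability at least $1-1/N$ every point within distance $m^{-1/2}$ of a global minimizer of $F$ gives a satisfying assignment by rounding ratios of its coordinates.*

*Proof.* Put $\sigma=N^{-10}$, $M=N^{80}$ and $w=1/(3N)$. Let $q=(q_*,q_1,\dots,q_N)$. Form a list of $6N$ linear functions $\ell(q)$, consisting of $4N$ copies of $q_*$ and the pairs

$$q_*+Nq_v,\qquad q_*+N(q_*-q_v),\qquad v=1,\dots,N. \tag{6.1}$$

The coordinates of $x$ are $x_0$, those of $q$, and $M$ coordinates $t$ for each member $\ell$ of the list. Again $\tilde x=e_0$. The types are as follows, with the signs $\pm$ equally likely.

- $x^Ta=-x_0$, with weight $1$.
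- $x^Ta=x_0\pm wt$ for each $t$, with weight $1$.
- $x^Ta=w(t+\ell(q))$ for each $t$ belonging to $\ell$, with weight $\sigma^2$.
- $x^Ta=x_0\pm w(q_i+q_j+q_k-q_*)$ for each clause $\{i,j,k\}$, with weight $M\sigma^2$.
- $x^Ta=x_0\pm wq_j$ for each coordinate of $q$, with weight $M\sigma^2N^{-2}$.

The probability $p$ per unit weight lies between $1/(2n)$ and $1/M$. Hence (R1) and Lemma 2 apply, and we may restrict attention to $\|x-\tilde x\|\le r=m^{-2/5}$.

*Reduction to normal variables.* Consider the $k$ observations at one value of $a$ with $\tilde x^Ta\in\{0,1\}$. Their contribution to $F(x)-F(\tilde x)$ is $\sum(|\varepsilon_i-u|-|\varepsilon_i|)$. Here $u=(x-\tilde x)^Ta$ if $\tilde x^Ta=1$, and $u=(x^Ta)_+$ if $\tilde x^Ta=0$.

Applying (2.2) to intervals and integrating shows that, uniformly for $|u|\le2r$, this sum is

$$-u\sum\operatorname{sign}(\varepsilon_i)+k\phi(0)u^2+O(m^{-1/20}).$$

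Given the counts $k$, the normalized sums of signs are independent. By the central limit theorem, with its rate $O(k^{-1/2})$ in $L^1$, they can be coupled to independent standard normal variables. Outside an event of probability $o(1/N)$, all the coupling errors are at most $m^{-1/4}$, and all the counts have relative error at most $m^{-1/3}$.

Multiply $F$ by $2\phi(0)$, and multiply the coordinates $q$ and $t$ by $2\phi(0)w\sqrt{mp}$. Apart from a function of $x_0$ and a total error $o(1)$, the objective is a sum of terms of two kinds.

- A type $x_0\pm wf$ of weight $W$ gives $\frac12Wf^2-\sqrt W\theta f$.
- A type $w(t+\ell)$ gives $\sigma\xi(t+\ell)_++\frac12\sigma^2(t+\ell)_+^2$.

All the variables $\theta$ and $\xi$ here are independent and standard normal.

*Minimization over $t$.* Put $d=\ell(q)$ and $v=\theta+d$. Up to a constant, the minimum of the two terms involving one coordinate $t$ is

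$$G(d)=\frac{v^2}2-\frac12\max\Big(v_-^2,\ \frac{(v-\sigma\xi)_+^2}{1+\sigma^2}\Big).$$

For $v<-\sigma|\xi|$ this is zero, and for $|v|\le\sigma|\xi|$ it is $O(\sigma^2\xi^2)$. For $v>\sigma|\xi|$ it is

$$\sigma\xi v+\tfrac12\sigma^2(v^2-\xi^2)+O(\sigma^3(v^2+\xi^2)).$$

Therefore

$$EG(d)=\tfrac12\sigma^2U(d)+O(\sigma^3(1+d^2)),\qquad U(d)=d^2\Phi(d)+d\phi(d). \tag{6.2}$$

The variances of $G(0)$ and $G'(d)$ are bounded uniformly in $d$. If $Z$ is the centred average of $M$ independent copies of $G$, then

$$E\sup_d\frac{|Z(d)|}{1+d^2}\le E|Z(0)|+\int\frac{E|Z'(z)|}{1+z^2}\,dz=O(M^{-1/2}).$$

So, with probability $1-o(1/N)$, all $6N$ averages satisfy (6.2) uniformly in $d$.

Divide the objective by $M\sigma^2/2$. The random linear terms in $q$ are then negligible, again with probability $1-o(1/N)$. What remains is

$$\sum_\ell U(\ell(q))+\sum_{\rm clauses}(q_i+q_j+q_k-q_*)^2+N^{-2}\|q\|^2+O\big(N^{-7}(1+\|q\|^2)\big). \tag{6.3}$$

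*Recovery of the assignment.* Since $U(d)=d\,E(\theta+d)_+$, the function $U$ is negative exactly for $d<0$. It decays exponentially at $-\infty$. Let its minimum be $-u_*$, attained at $d_*$. The set $K=\{d:U(d)\le-u_*/2\}$ is a compact subset of $(-\infty,0)$.

Take $q_*=d_*$, and let $(q_1,\dots,q_N)$ be $d_*$ times a satisfying assignment. Then (6.3) is at most $-5Nu_*+O(1/N)$. This point and its optimal coordinates $t$ have polynomial size in the scaled variables, so the expansion applies to it. At a global minimizer of $F$, the first two sums in (6.3) therefore total at most $-5Nu_*+O(1/N)$.

The $2N$ functions (6.1) contribute at least $-2Nu_*$, which forces $q_*\in K$. The two members of each pair add up to $(N+2)q_*$, so the smaller has $U\ge-N^{-2}$. Each of the other $5N$ values of $U$ is at least $-u_*$.

It follows that the larger member of every pair lies in $K$, and that every clause term is $O(1/N)$. Thus each ratio $q_v/q_*$ is within $O(1/N)$ of zero or one, and the rounded ratios satisfy every clause.

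Finally, a change of $m^{-1/2}$ in $x$ changes the scaled vector $q$ by at most $\sqrt p\le M^{-1/2}$. This does not affect the rounding. □

The results have two limitations. The exponents are large, and no attempt has been made to reduce them. More importantly, the regressor distributions are specially constructed: the density of $\zeta$ in Theorem 1 is bounded but oscillates rapidly. The theorems exclude a general polynomial guarantee under Powell's conditions. They do not decide the complexity of exact minimization for a particular design, such as normal regressors or the uniform regressors tested in [15].
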